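# Counting Integer Polynomials of Bounded Mahler Measure by Forecasting Their Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $N(d,T)$ be the number of nonzero integer polynomials of degree at most $d$ and Mahler measure at most $T$. Its growth in $d$ for fixed $T>1$ is a long-standing question. Cyclotomic products give $\exp(c\sqrt d)$ examples, while the upper bound of Dubickas and Konyagin is exponential in $d$. We show that the exponent $1/2$ is correct by proving
$$\log N(d,T)\le 900\,T^2\sqrt{d\log(2dT)}\qquad(d,T\ge1).$$
The proof treats the power sums of the roots as a time series with a seasonal part and an explosive autoregressive part. For ridge autoregression, an exact identity expresses each forecast error through the forward difference of a loss indexed by the look-back horizon. This loss saturates at a level controlled by the Mahler measure, so one fixed rule recovers almost every coefficient from its predecessors. We also prove that $N(d,T_d)$ is subexponential in $d$ if and only if $T_d=o(\sqrt d)$.

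## 1 Introduction

The Mahler measure
$$M(f)=\exp\int_0^1\log|f(e^{2\pi ix})|\,dx$$
is a basic notion of size for a polynomial. It gives the Weil height of an algebraic number and the entropy of a toral automorphism. Polynomials of large degree and bounded measure have been studied since Lehmer (1933) asked whether the measure of an integer polynomial can approach $1$ from above. A first question about them is how many there are:
$$N(d,T)=\#\{f\in\mathbb Z[z]\setminus\{0\}:\ \deg f\le d,\ M(f)\le T\}.$$

The answer is known when $d$ is fixed and $T\to\infty$, where a volume computation applies. It is also known when $T=1$, where Kronecker's theorem classifies the polynomials. Neither method covers fixed $T>1$ and $d\to\infty$. In that regime the best published bounds known to us are
$$\exp(c\sqrt d)\le N(d,T)\le T^{(1+o(1))d}.\tag{1}$$

Roots outside the unit circle are the obstacle. To compute the powers of such a root $\alpha$ up to the $d$-th, one needs about $d\log|\alpha|$ digits of $\alpha$. Summed over the roots, this is of order $d\log T$.

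We avoid describing these roots by forecasting. Tang et al. (2025) split a series into seasonal, autoregressive and trend parts. They follow a saturating loss through its forward differences in the look-back horizon, and locate the horizon where two opposing costs meet. Our analysis of the power sums of the roots has a similar shape. A forecaster learns the explosive part from the coefficients already seen, and only its mistakes have to be recorded. Our contributions are:

- **A loss identity.** We express the errors of ridge autoregression through the increments of its own loss. The resulting error bound applies to exponentially growing data (Theorem 1).
- **The growth exponent.** We prove $\log N(d,T)\le900T^2\sqrt{d\log(2dT)}$. Hence $N(d,T)=\exp(d^{1/2+o(1)})$ for every fixed $T\ge1$, and even for $T=d^{o(1)}$ (Theorem 3).
- **The threshold for exponential growth.** We prove that $N(d,T_d)=e^{o(d)}$ exactly when $T_d=o(\sqrt d)$. We also determine $N(d,T)$ up to a factor $e^{O(d)}$ for all $T\ge\sqrt d$ (Theorem 4).

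## 2 Related Work

### 2.1 Counting Polynomials of Bounded Measure

Boyd and Montgomery (1990) counted cyclotomic products, which gives $\log N(d,1)\sim\pi^{-1}\sqrt{105\zeta(3)d}$. Chern and Vaaler (2001) computed the volume of the set of real polynomials of measure at most $1$, and estimated $N(d,T)$ for $T$ large relative to $d$. Masser and Vaaler (2008) and Grizzard and Gunther (2017) developed the corresponding counts of algebraic numbers.

The closest work is that of Dubickas and Konyagin (1998), who proved the upper bound in (1). They pass from coefficients to power sums by Newton's identities and then use a covering argument. We keep their first step. Their bound is an input to, for example, the work of Breuillard and Varjú (2019) on random polynomials.

These results are quoted from memory for comparison, and no proof below depends on them. We also have an unconfirmed recollection that V. Dimitrov has discussed a bound $e^{o(d)}$ for fixed $T$ in lectures. We therefore claim no priority for that qualitative statement. Our claims are the exponent $1/2$ and the threshold in $T$.

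### 2.2 Forecasting and Integer Sequences

The horizon analysis of Tang et al. (2025), which builds on Shi et al. (2024), resembles ours in outline. We use none of its theorems. Writing the optimal ridge loss as a weighted sum of online errors is a known identity (Zhdanov and Kalnishkan 2013). We evaluate the weights by a time-reversal symmetry of the kind behind fast Toeplitz algorithms (Kailath and Sayed 1995).

In number theory, recovering a term of an integer sequence from earlier terms goes back to Pisot (1938). Salem (1944) and Dufresnoy and Pisot (1955) used rational functions of constant modulus on the circle to study Pisot numbers. Our Lemma 2 is a form of the standard discriminant argument for equidistribution of small points (Bilu 1997; Favre and Rivera-Letelier 2006). We combine these ingredients in a way that allows any number of roots outside the circle.

## 3 Preliminary

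Throughout, $d\ge1$ is an integer, $T\ge1$ is real, and logarithms are natural. For a power series $U=\sum u_kz^k$, write $\|U\|^2=\sum|u_k|^2$. We use three standard facts: $M$ is multiplicative, $M(f)\le\|f\|$, and $M(f)\ge1$ for nonzero $f\in\mathbb Z[z]$.

### 3.1 Counting as a Forecasting Task

Write $f=\sum f_kz^k$, with $f_k=0$ beyond the degree. A *forecasting rule* computes a real number $\hat f_k$ from $f_0,\dots,f_{k-1}$, starting with $\hat f_0=0$. It may depend on $d$ and $T$, but has no other access to $f$. Its *corrections* are the integers
$$\varepsilon_k=f_k-\lfloor\hat f_k+\tfrac12\rfloor .$$
For a fixed rule, $\varepsilon_0,\dots,\varepsilon_d$ determine $f_0,\dots,f_d$ by induction. The rounded forecast is at least as close to $\hat f_k$ as the integer $f_k$ is, so
$$|\varepsilon_k|\le\varepsilon_k^2\le4(f_k-\hat f_k)^2.\tag{2}$$
An accurate rule therefore reduces our problem to counting short integer vectors.

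**Lemma 1 (Number of Correction Vectors).** *For an integer $H\ge1$ and a real $W>0$, let $\nu(H,W)$ be the number of vectors in $\mathbb Z^H$ of $\ell^1$-norm at most $W$. With $u=\min(H,W)$ and $v=\max(H,W)$,*
$$\log\nu(H,W)\le u\log(4ev/u).$$

The proof is in Appendix A.

### 3.2 Time Series Formulation

Let $\mathcal P(d,T)$ consist of the polynomials counted by $N(d,T)$ that have $f_0\ne0$ and no repeated complex root. For $f\in\mathcal P(d,T)$ of degree $n$, write
$$f(z)=f_0\prod_{j=1}^n(1-\alpha_jz),\qquad R=\prod_{j=1}^n\max(1,|\alpha_j|).$$
Jensen's formula gives $|f_0|R=M(f)\le T$.

Our time series is $s_k=\sum_j\alpha_j^k$. Its generating series is $S=\sum_{k\ge1}s_kz^k=-zf'/f$, which yields Newton's identities
$$-kf_k=f_0s_k+\sum_{i=1}^{k-1}f_is_{k-i}.\tag{3}$$
In particular, $f_0,\dots,f_{k-1}$ determine $s_1,\dots,s_{k-1}$.

**Seasonal and autoregressive components.** Put $\beta_j=\alpha_j$ if $|\alpha_j|\le1$, and $\beta_j=1/\bar\alpha_j$ otherwise. Define
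$$\sigma_k=\sum_j\beta_j^k,\qquad \Sigma(z)=\sum_{k\ge1}\sigma_kz^k,\qquad G(z)=\prod_{|\alpha_j|>1}\frac{1-\alpha_jz}{1-\beta_jz}.$$
Both series have real coefficients. The sequence $\sigma_k$, a sum of possibly damped sinusoids, is the seasonal component.

The function $G$ is the autoregressive filter that removes the explosive terms. It is analytic on the closed unit disc, $G(0)=1$, and $|G|=R$ on the unit circle. Hence $\|G\|=R$ and $|G|\le R$ in the disc. Logarithmic differentiation of $f=f_0G\prod_j(1-\beta_jz)$ gives the identity of power series
$$GS=G\Sigma-zG'.\tag{4}$$

**Seasonal energy.** Set $\mathcal E=2d\log(2dT)$, and note that $\mathcal E\ge d$.

**Lemma 2 (Seasonal Energy).** *Every $f\in\mathcal P(d,T)$ satisfies*
$$\sum_{k\ge1}\frac{\sigma_k^2}{k}\,e^{-k/d}\le\mathcal E.$$

The proof, in Appendix A, uses the fact that the discriminant is a nonzero integer.

## 4 Loss Analysis

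The forecaster does not know the filter $G$. This section bounds the cost of learning it. The proofs of Theorems 1 and 2 are in Appendix B.

### 4.1 Overall Loss Analysis

Let $y_1,y_2,\dots$ be any real sequence. Put $y_t=0$ for $t\le0$ and $Y=\sum y_tz^t$. Define $L(0)=1$ and
$$L(n)=1+\min_{w\in\mathbb R^n}\left\{\sum_{t=1}^n\Big(y_t-\sum_{i=1}^nw_iy_{t-i}\Big)^2+\sum_{i=1}^nw_i^2\right\}.\tag{5}$$
The first sum is the residual of an autoregression with look-back horizon $n$. The second charges for the size of its filter.

**Theorem 1 (Loss Identity).** *There are functions $\hat y_n=\hat y_n(y_1,\dots,y_{n-1})$ such that, for every real sequence and every $n\ge1$,*
$$(y_n-\hat y_n)^2=L(n-1)\,\big(L(n)-L(n-1)\big).\tag{6}$$
*Consequently, every real power series $F$ with $F(0)=1$ satisfies*
$$\sum_{n\ge1}(y_n-\hat y_n)^2\le\tfrac12\big(\|F\|^2+\|FY\|^2\big)^2.\tag{7}$$

**Remark 1.** The forecasts do not depend on $F$, and the right side of (7) involves the data only after filtering. The total error can thus be small even when $y_n$ grows exponentially.

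### 4.2 Saturation of the Loss

For $1\le H\le d$, consider the discounted and normalized power sums
$$y_k^{(H)}=\frac{e^{-k/H}s_k}{\sqrt{H\mathcal E}},$$
and let $\hat y_k^{(H)}$ be their forecasts from Theorem 1.

**Theorem 2 (Saturation Level).** *For $f\in\mathcal P(d,T)$ and $1\le H\le d$, the loss of the sequence $y^{(H)}$ satisfies $L(n)\le2R^2$ for all $n$, and*
$$\sum_{k\ge1}\big(y_k^{(H)}-\hat y_k^{(H)}\big)^2\le2R^4.$$

### 4.3 Coefficient Loss

We now define one forecasting rule for all of $\mathcal P(d,T)$. Let $H$ range over the powers of two with $1\le H\le d$. For $H\le k<2H$, put
$$\hat f_k=-\frac1k\Big(f_0\sqrt{H\mathcal E}\,e^{k/H}\,\hat y_k^{(H)}+\sum_{i=1}^{k-1}f_is_{k-i}\Big).\tag{8}$$
By (3), this depends only on $d$, $T$ and $f_0,\dots,f_{k-1}$. The blocks $[H,2H)$ cover $1,\dots,d$.

**Lemma 3 (Block-wise Coefficient Loss).** *For every $f\in\mathcal P(d,T)$ and every such $H$,*
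$$\sum_{H\le k<2H}(f_k-\hat f_k)^2\le\frac{28\,T^4\mathcal E}{H}.$$

*Proof.* By (3) and (8),
$$f_k-\hat f_k=-f_0\sqrt{\frac{\mathcal E}{H}}\;\frac{e^{k/H}}{k/H}\,\big(y_k^{(H)}-\hat y_k^{(H)}\big).$$
On $[1,2]$ we have $e^x/x\le e^2/2$. Theorem 2 therefore bounds the sum by $(e^4/2)f_0^2R^4\mathcal E/H$. Finally, $e^4/2<28$ and $f_0^2R^4\le(|f_0|R)^4\le T^4$. ∎

## 5 Critical Horizon $H^*$

### 5.1 Length–Error Dynamics

The block at horizon $H$ contains $H$ coefficients, while its error bound decreases like $1/H$. Early blocks are cheap to describe because they are short. Late blocks are cheap because most of their corrections vanish. The two effects meet at
$$H^*=11\,T^2\sqrt{\mathcal E},$$
and the description of the whole polynomial has length $O(H^*)$.

**Theorem 3 (Growth in the Degree).** *For all $d\ge1$ and $T\ge1$,*
$$\lfloor\sqrt d\rfloor\log2\ \le\ \log N(d,T)\ \le\ 900\,T^2\sqrt{d\log(2dT)}.$$
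*In particular, $N(d,T)=\exp(d^{1/2+o(1)})$ whenever $1\le T\le d^{o(1)}$.*

*Proof.* **Polynomials without repeated roots.** Let $f\in\mathcal P(d,T)$. There are at most $2T$ choices for $f_0$. By (2) and Lemma 3, the corrections in block $H$ satisfy
$$\sum_{H\le k<2H}|\varepsilon_k|\le\frac{112\,T^4\mathcal E}{H}\le\frac{(H^*)^2}{H}.$$
By Lemma 1, the logarithm of the number of possibilities for this block is at most $H^*\psi(x_H)$, where
$$x_H=\min\Big(\frac H{H^*},\frac{H^*}H\Big),\qquad\psi(x)=x\log\frac{4e}{x^2}.$$
The function $\psi$ increases on $(0,1]$. On each side of $H^*$, the values $x_H$ in decreasing order are at most $1,\frac12,\frac14,\dots$. Hence
$$\sum_H\psi(x_H)\le2\sum_{j\ge0}\psi(2^{-j})=4\log(4e)+8\log2<16.$$
The corrections determine $f$, so
$$\log|\mathcal P(d,T)|\le\log(2T)+16H^*\le250\,T^2\sqrt{d\log(2dT)}.\tag{9}$$
The last step uses $176\sqrt2<249$ and $\log(2T)\le T^2\sqrt{d\log(2dT)}$.

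**General polynomials.** Factor $f$ over $\mathbb Z$ and write each multiplicity in binary. This gives
$$f=z^m\prod_{0\le j\le\log_2d}h_j^{\,2^j},$$
where $0\le m\le d$, and each $h_j\in\mathbb Z[z]$ has nonzero constant term and no repeated root. The sign and content of $f$ are placed in $h_0$. Degrees add and measures multiply, so $h_j\in\mathcal P(\lfloor d/2^j\rfloor,T)$. By (9),
$$\log N(d,T)\le\log(d+1)+250\,T^2\sqrt{d\log(2dT)}\sum_{j\ge0}2^{-j/2}.$$
The series is less than $3.5$, and $\log(d+1)\le\sqrt{d\log(2d)}$. This proves the upper bound.

**Lower bound.** For $J\subseteq\{1,\dots,\lfloor\sqrt d\rfloor\}$, the product $\prod_{j\in J}(1-z^j)$ has measure $1$ and degree at most $d$. Distinct sets give products whose coefficients differ at the least element of the symmetric difference. ∎

The constant improves for algebraic numbers in the range relevant to Lehmer's question. The measure of an algebraic number is that of its minimal polynomial over $\mathbb Z$.

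**Corollary 1 (Algebraic Numbers of Small Measure).** *There is an absolute constant $C$ such that, for $0<\eta\le1$, the number of algebraic numbers of degree at most $d$ and measure at most $e^\eta$ is at most*
$$\frac d\eta\,\exp\Big(C\sqrt{\eta\,d\log(2d/\eta)}\Big).$$

*Proof.* Let $I$ be the number of their minimal polynomials, taken primitive with positive leading coefficient. Put $m=\lfloor1/\eta\rfloor$, so that $1/(2\eta)\le m\le1/\eta$. By unique factorization, products of $m$ of these polynomials give at least $I^m/m!$ distinct polynomials. Each has degree at most $md$ and measure at most $e$. Thus $I\le m\,N(md,e)^{1/m}$. Apply Theorem 3, and multiply by $d$ to count roots. ∎

### 5.2 The Threshold for Exponential Growth

Theorem 3 loses its force when $T$ is near $d^{1/4}$. For larger $T$, we choose a fixed filter from a small dictionary instead of learning one.

**Lemma 4 (Filter Dictionary).** *For integers $1\le n\le d$, there is a family $\mathcal A$ of bounded analytic functions on the unit disc, each equal to $1$ at the origin, with*
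$$\log|\mathcal A|\le2n\log(460\,d/n),$$
*such that every nonzero polynomial $f$ of degree at most $d$ satisfies $\|Af\|\le e^{43d/n}M(f)$ for some $A\in\mathcal A$.*

The proof is in Appendix C.

**Theorem 4 (Threshold in the Measure).**

1. *For any sequence $T_d\ge1$, we have $\log N(d,T_d)=o(d)$ if and only if $T_d=o(\sqrt d)$.*
2. *Uniformly for $T\ge\sqrt d$, we have $\log N(d,T)=(d+1)\log(T/\sqrt d)+O(d)$.*

*Proof.* For $A=\sum a_iz^i\in\mathcal A$, use the rule $\hat f_k=-\operatorname{Re}\sum_{i=1}^ka_if_{k-i}$. Then $f_k-\hat f_k$ is the real part of the $k$-th coefficient of $Af$. If $A$ is the filter supplied for $f$ by Lemma 4, then (2) gives
$$\sum_{k=0}^d\varepsilon_k^2\le W:=4e^{86d/n}T^2.$$
The $\ell^1$-norm of the corrections is at most $W$ by integrality, and at most $\sqrt{(d+1)W}$ by Cauchy–Schwarz. The filter and the corrections determine $f$, so
$$\log N(d,T)\le2n\log\frac{460\,d}n+\log\nu\Big(d+1,\ \min\big\{W,\sqrt{(d+1)W}\big\}\Big).\tag{10}$$

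**Part 1.** Suppose $T_d=o(\sqrt d)$. Fix an integer $m\ge1$ and take $n=\lceil d/m\rceil$. Then $W=o(d)$, so the last term of (10) is $o(d)$ by Lemma 1. Hence
$$\limsup_{d\to\infty}\frac{\log N(d,T_d)}d\le\frac{2\log(460m)}m.$$
Letting $m\to\infty$ shows that the limit is zero.

Conversely, suppose $T_d\ge\tau\sqrt d$ for infinitely many $d$, where $0<\tau\le1$. Take the first $\lfloor\tau^2d\rfloor$ coefficients in $\{-1,1\}$ and the rest zero. These polynomials satisfy $M(f)\le\|f\|\le T_d$, so $N(d,T_d)\ge2^{\lfloor\tau^2d\rfloor}$ for all large such $d$.

**Part 2.** Take $n=d$. Then $W\ge d+1$, so (10) and Lemma 1 give
$$\log N(d,T)\le2d\log460+(d+1)\log\frac{8e^{44}T}{\sqrt{d+1}}.$$
For the lower bound, put $x=T/\sqrt{d+1}$. If $x\ge1$, choose all $d+1$ coefficients from $\{\pm1,\dots,\pm\lfloor x\rfloor\}$. This shows $N(d,T)\ge x^{d+1}$, an inequality that is trivial when $x<1$. Finally, $(d+1)\log x=(d+1)\log(T/\sqrt d)+O(1)$. ∎

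## 6 Discussion and Conclusion

### 6.1 Limitation and Discussion

For fixed $T>1$, Theorem 3 determines $\log N(d,T)$ up to a factor $O_T(\sqrt{\log d})$. We have not removed this factor, which comes from the diagonal terms in the proof of Lemma 2. We also do not determine the exponent when $T=d^\theta$ with $0<\theta<1/2$.

Our lower bound for fixed $T$ uses reducible polynomials. The upper bound applies to irreducible ones, including the minimal polynomials of Salem and Pisot numbers below $T$, but their true number may be much smaller. Corollary 1 limits how many algebraic numbers can have measure close to $1$. It does not answer Lehmer's question.

### 6.2 Conclusion

For each fixed $T\ge1$, there are $\exp(d^{1/2+o(1)})$ integer polynomials of degree at most $d$ and Mahler measure at most $T$. The count stays subexponential precisely while $T=o(\sqrt d)$. The first result holds because the loss of the power-sum series saturates, which bounds the total cost of learning the roots outside the unit circle.

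## References

- Bilu, Y. 1997. Limit distribution of small points on algebraic tori. *Duke Math. J.* 89.
- Boyd, D. W.; and Montgomery, H. L. 1990. Cyclotomic partitions. In *Number Theory (Banff, 1988)*. de Gruyter.
- Breuillard, E.; and Varjú, P. P. 2019. Irreducibility of random polynomials of large degree. *Acta Math.* 223.
- Chern, S.-J.; and Vaaler, J. D. 2001. The distribution of values of Mahler's measure. *J. Reine Angew. Math.* 540.
- Dubickas, A.; and Konyagin, S. V. 1998. On the number of polynomials of bounded measure. *Acta Arith.* 86.
- Dufresnoy, J.; and Pisot, C. 1955. Étude de certaines fonctions méromorphes bornées sur le cercle unité. *Ann. Sci. École Norm. Sup.* 72.
- Favre, C.; and Rivera-Letelier, J. 2006. Équidistribution quantitative des points de petite hauteur sur la droite projective. *Math. Ann.* 335.
- Grizzard, R.; and Gunther, J. 2017. Slicing the stars: counting algebraic numbers, integers, and units by degree and height. *Algebra Number Theory* 11.
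- Kailath, T.; and Sayed, A. H. 1995. Displacement structure: theory and applications. *SIAM Review* 37.
- Lehmer, D. H. 1933. Factorization of certain cyclotomic functions. *Ann. of Math.* 34.
- Masser, D.; and Vaaler, J. D. 2008. Counting algebraic numbers with large height I. In *Diophantine Approximation*. Springer.
- Pisot, C. 1938. La répartition modulo 1 et les nombres algébriques. *Ann. Scuola Norm. Sup. Pisa* 7.
- Salem, R. 1944. A remarkable class of algebraic integers. *Duke Math. J.* 11.
- Shi, J.; et al. 2024. Scaling law for time series forecasting. *NeurIPS*.
- Tang, D.; Yang, N.; Li, Y.; Zhu, Z.; Jin, Z.; and Yuan, D. 2025. Optimal look-back horizon for time series forecasting in federated learning. arXiv:2511.12791.
- Zhdanov, F.; and Kalnishkan, Y. 2013. An identity for kernel ridge regression. *Theoret. Comput. Sci.* 473.

## Appendix

### Appendix A: Preliminary Estimates

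**Proof of Lemma 1.** Put $m=\lfloor W\rfloor$ and $j=\min(H,m)$. If $j=0$, only the zero vector is counted. Otherwise there are $\binom{H+m}{j}$ choices for the absolute values, and at most $2^j$ choices of signs for each. Hence
$$\nu(H,W)\le\big(2e(H+m)/j\big)^j\le(4ev/j)^j.$$
The function $x\log(4ev/x)$ increases on $(0,v]$, and $j\le u\le v$. ∎

**Proof of Lemma 2.** We may assume $n=\deg f\ge1$. For $0<\rho<1$ and $|w|\le1$,
$$|1-\rho w|^2-\rho|1-w|^2=(1-\rho)(1-\rho|w|^2)\ge0.\tag{11}$$
Take $\rho=e^{-1/d}$. Since $\sigma_k$ is real, expanding the logarithm gives
$$\sum_{k\ge1}\frac{\rho^k\sigma_k^2}k=-\sum_{i,j}\log|1-\rho\beta_i\bar\beta_j|.\tag{12}$$
Each diagonal term is at most $-\log(1-\rho)\le\log(d+1)$.

For $i\ne j$, we claim that
$$|1-\beta_i\bar\beta_j|\ge\frac{|\alpha_i-\alpha_j|}{\max(1,|\alpha_i|)\max(1,|\alpha_j|)}.$$
If exactly one of $\alpha_i,\alpha_j$ lies outside the closed unit disc, this is an equality. Otherwise the right side equals $|\beta_i-\beta_j|$, and the claim follows from
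$$|1-\beta_i\bar\beta_j|^2-|\beta_i-\beta_j|^2=(1-|\beta_i|^2)(1-|\beta_j|^2)\ge0.$$

The integer polynomial $z^nf(1/z)=f_0\prod_j(z-\alpha_j)$ has distinct roots. Its discriminant is a nonzero integer, so
$$|f_0|^{2n-2}\prod_{i\ne j}|\alpha_i-\alpha_j|\ge1.$$
Together with the claim, this gives
$$\prod_{i\ne j}|1-\beta_i\bar\beta_j|\ge(|f_0|R)^{-(2n-2)}\ge T^{-2d}.$$
By (11), the off-diagonal terms of (12) sum to at most $n(n-1)/(2d)+2d\log T$. The whole of (12) is therefore at most
$$d\log(d+1)+d/2+2d\log T\le2d\log(2dT).\qquad∎$$

### Appendix B: Loss Analysis

**Proof of Theorem 1.** Define
$$\mathbf y_n=(y_1,\dots,y_n)^\top,\qquad X_n=(y_{t-i})_{1\le t,i\le n},\qquad K_n=I+X_nX_n^\top.$$
The matrix $X_n$ is strictly lower triangular, and $K_n$ is positive definite. Both depend only on $y_1,\dots,y_{n-1}$.

**1. The optimal loss.** The minimizer in (5) is $w=X_n^\top K_n^{-1}\mathbf y_n$, with residual $\mathbf y_n-X_nw=K_n^{-1}\mathbf y_n$. Substitution gives
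$$L(n)=1+\mathbf y_n^\top K_n^{-1}\mathbf y_n.\tag{13}$$

**2. Its forward difference.** For $n=1$, take $\hat y_1=0$. Then (6) holds because $L(1)=1+y_1^2$.

For $n\ge2$, the last column of $X_n$ is zero, so
$$K_n=\begin{pmatrix}K_{n-1}&b_n\\ b_n^\top&c_n\end{pmatrix}$$
for some vector $b_n$ and scalar $c_n$. Define
$$\hat y_n=b_n^\top K_{n-1}^{-1}\mathbf y_{n-1},\qquad v_n=c_n-b_n^\top K_{n-1}^{-1}b_n.$$
The forecast $\hat y_n$ depends only on $y_1,\dots,y_{n-1}$. Block inversion in (13) gives
$$L(n)-L(n-1)=\frac{(y_n-\hat y_n)^2}{v_n}.\tag{14}$$

**3. Time reversal.** The Schur complement $v_n$ is the minimum of
$$u^\top K_nu=\|u\|_2^2+\|X_n^\top u\|_2^2$$
over $u\in\mathbb R^n$ with $u_n=1$. Write $u_{n-j}=-w_j$ for $1\le j\le n-1$. For $0\le t\le n-1$,
$$(X_n^\top u)_{n-t}=y_t-\sum_{j=1}^{n-1}w_jy_{t-j},$$
and this vanishes when $t=0$. Therefore
$$u^\top K_nu=1+\sum_{j=1}^{n-1}w_j^2+\sum_{t=1}^{n-1}\Big(y_t-\sum_{j=1}^{n-1}w_jy_{t-j}\Big)^2.$$
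Minimizing over $w$ gives $v_n=L(n-1)$. With (14), this proves (6).

**4. Summation.** By (6),
$$(y_n-\hat y_n)^2\le\tfrac12\big(L(n)^2-L(n-1)^2\big).$$
So the first $n$ squared errors sum to at most $L(n)^2/2$. For $F=\sum F_iz^i$, the choice $w_i=-F_i$ in (5) gives
$$L(n)\le\|F\|^2+\|FY\|^2.\tag{15}$$
Letting $n\to\infty$ proves (7). ∎

**Proof of Theorem 2.** Put $r=e^{-1/H}$, and write $U_r(z)=U(rz)$ for any series $U$. The generating series of $y^{(H)}$ is $Y=S_r/\sqrt{H\mathcal E}$. Take $F=G_r$, which has real coefficients, $F(0)=1$ and $\|F\|\le R$. By (4),
$$\sqrt{H\mathcal E}\;FY=G_r\Sigma_r-(zG')_r.$$

**1. Seasonal term.** We have $ke^{-k/H}\le H/e$ and $e^{-k/H}\le e^{-k/d}$. Lemma 2 gives
$$\|\Sigma_r\|^2=\sum_{k\ge1}\big(ke^{-k/H}\big)\frac{\sigma_k^2}{k}e^{-k/H}\le\frac{H\mathcal E}e.$$
Since $|G_r|\le R$ on the unit circle, Parseval's identity gives $\|G_r\Sigma_r\|\le e^{-1/2}R\sqrt{H\mathcal E}$.

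**2. Autoregressive term.** The $k$-th coefficient of $(zG')_r$ is $ke^{-k/H}$ times that of $G$. Since $H\le d\le\mathcal E$,
$$\|(zG')_r\|\le\frac He\|G\|\le e^{-1}R\sqrt{H\mathcal E}.$$

**3. Conclusion.** Because $e^{-1/2}+e^{-1}<1$, we obtain $\|FY\|\le R$. The two assertions now follow from (15) and (7). ∎

### Appendix C: Filter Dictionary Construction

**Proof of Lemma 4.**

**1. A smooth majorant.** Reflecting roots as in Section 3.2, we can write
$$|f(z)|=M(f)\prod_j|1-\beta_jz|\qquad(|z|=1),$$
with at most $d$ factors and all $|\beta_j|\le1$. Repeated roots are allowed here, and factors of $z$ do not affect the modulus. Put $\rho=e^{-1/n}$ and
$$U(x)=\sum_j\log|1-\rho\beta_je^{2\pi ix}|.$$
Then $U$ is smooth and $1$-periodic, with mean zero. By (11),
$$\log|f(e^{2\pi ix})|\le\log M(f)+\frac d{2n}+U(x).\tag{16}$$
For $|b|<1$ we have $\int_0^1|1-be^{2\pi ix}|^{-2}dx=(1-|b|^2)^{-1}$. Differentiating twice therefore gives
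$$\int_0^1|U''|\le4\pi^2d\,\frac\rho{1-\rho^2}=\frac{2\pi^2d}{\sinh(1/n)}\le20\,dn.$$

**2. Discretization.** With indices modulo $n$, put
$$I_\ell=\Big[\frac\ell n,\frac{\ell+1}n\Big),\qquad\kappa_\ell=\frac1n\int_{I_\ell}|U''|.$$
Thus $\sum_\ell\kappa_\ell\le20d$. On $I_\ell$, the function $U$ differs from its linear interpolant between the endpoints by at most $\kappa_\ell$. Also,
$$\Big|U\Big(\frac{\ell+1}n\Big)-2U\Big(\frac\ell n\Big)+U\Big(\frac{\ell-1}n\Big)\Big|\le\kappa_{\ell-1}+\kappa_\ell.\tag{17}$$

Let $u_\ell=\lceil U(\ell/n)\rceil$ and $q_\ell=\lceil\kappa_\ell\rceil$. On $I_\ell$, define $V$ as the linear interpolant of $u_\ell$ and $u_{\ell+1}$, plus $q_\ell$. Then $U\le V\le U+2\kappa_\ell+2$ on $I_\ell$. The mean $\bar V$ of $V$ therefore satisfies
$$\bar V\le40d/n+2\le42d/n.\tag{18}$$

**3. Number of majorants.** By (17), the cyclic second differences of $(u_\ell)$ form an integer vector of $\ell^1$-norm at most $40d+2n\le42d$. They determine the periodic sequence $(u_\ell)$ up to an additive constant. Moreover, $\sum_\ell q_\ell\le21d$. As $f$ varies, the number of possible functions $V-\bar V$ is thus at most
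$$\nu(n,42d)^2\le(460\,d/n)^{2n},$$
by Lemma 1 and $168e<460$.

**4. The filters.** For each possible function $V-\bar V$, include in $\mathcal A$ the outer function
$$A(z)=\exp\left(-\int_0^1\frac{e^{2\pi ix}+z}{e^{2\pi ix}-z}\,\big(V(x)-\bar V\big)\,dx\right).$$
It is analytic in the disc and bounded because $V$ is bounded. It satisfies $A(0)=1$, and its boundary modulus is $e^{\bar V-V}$ almost everywhere. For the filter built from $f$, combining (16), (18) and $U\le V$ gives
$$|Af|\le M(f)\,e^{d/(2n)+\bar V}\le e^{43d/n}M(f)$$
almost everywhere on the unit circle. Parseval's identity completes the proof. ∎
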